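# A Doubly Exponential Lower Bound for Pairwise Computation of Expansions by Or-Introduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expansion of a clause by $k$ atoms is the least general generalization of $2^k$ or-introduced clauses. Idestam-Almquist proposed to control its size by generalizing two clauses at a time and reducing each result, and asked whether approximate generalization could lower the cost.

For every even $k$ we construct a ground, function-free definite clause with $O(k^4)$ literals, and $k$ atoms, such that the expansion reduces to the clause itself, while every pairwise computation of it passes through a clause with at least $2^{2^k/(2k^4)}$ literals. The bound holds for any order and any number of steps. It also holds for approximate computations, provided that each step keeps the tree-shaped common generalizations of its arguments and that the last clause implies the original one. If $r$ clauses are generalized at a time, $2\le r\le 2^k$, the bound becomes $2^{2^k/(rk^4)}$. For our clause this exponent is optimal up to a factor polynomial in $k$.

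## 1 Introduction

Most bottom-up learners of clauses rely on Plotkin's least general generalization under θ-subsumption (LGGθ) [13]. This operation misses some generalizations of recursive clauses. Idestam-Almquist [6] showed how to recover them. One adds a set $\Omega$ of $k$ atoms to a clause $D$, with all $2^k$ choices of signs, and takes the LGGθ of the resulting clauses. This *expansion* is logically equivalent to $D$. If $D$ is not a tautology, every clause that implies $D$ θ-subsumes some expansion of $D$ [6, 7].

Before reduction, an expansion may be doubly exponential in $k$. Two remedies are suggested at the end of [6]. The first is to take the input clauses one at a time and to remove redundant literals after each step, which is expected there to settle the problem of size, though not that of time. The second, left as a question, is to approximate the LGGθs. An approximation of this kind, the bounded LGG, was later developed by Kuželka, Szabóová and Železný [10].

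Reduction cannot help when the reduced expansion is itself large, so the real test is a clause whose reduced expansion is small. We show that both remedies can fail on such a clause. Our clause has $O(k^4)$ literals and is θ-equivalent to its expansion. Yet every sound pairwise computation contains a clause of doubly exponential size, as long as each step keeps the tree-shaped common generalizations of its arguments. This condition is met by exact LGGθs, by reduction, and by bounded LGGs with respect to acyclic clauses or clauses of any positive treewidth. The computation may reuse clauses and may be arbitrarily long. In a variant of the example, $\Omega$ is a smallest set of atoms that exposes a fixed root with three literals.

Earlier results on LGGθs, and on the equivalent direct products of structures, concern the size of the final result [12, 4] or the time needed to compare it with a given structure [15, 3]. To our knowledge they give no comparable bound on the intermediate clauses of a computation of unlimited length with a small result. The closest theorem in form is due to de Colnet and Mengel [5] and concerns the compilation of propositional formulas.

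Only basic notions of clausal logic, finite automata and finite groups are needed. Section 2 defines the computations to be studied. Section 3 gives the construction and the proofs. Section 4 compares the result with earlier work and states its limits.

## 2 Preliminaries

We first recall expansions. We then define stepwise computations, and a way of reading a clause as an automaton. Logarithms are to base 2, and $[k]=\{1,\dots,k\}$.

### 2.1 Expansion of Clauses

A clause is a finite set of literals, and $|F|$ is the number of literals of $F$. We write $C\preceq F$, and say that $C$ *θ-subsumes* $F$, if $C\theta\subseteq F$ for some substitution $\theta$. Two clauses are *θ-equivalent* if each θ-subsumes the other. We write $C\Rightarrow F$ for logical implication. An *LGGθ* of a set of clauses θ-subsumes all of them, and is θ-subsumed by every clause that does so. A clause $C$ is an *indirect $j$th root* of $F$ if a clause obtained from $C$ by $j-1$ successive resolutions with $C$ θ-subsumes $F$.

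**Definition 1 ([6]).** Let $D$ be a clause and $\Omega=\{A_1,\dots,A_k\}$ a set of atoms. For $S\subseteq[k]$ put
$$D_S=D\cup\{A_i\mid i\in S\}\cup\{\neg A_i\mid i\notin S\}.$$
The *or-introduced set* is $\{D\pm\Omega\}=\{D_S\mid S\subseteq[k]\}$. An LGGθ of this set is an *expansion* of $D$ by $\Omega$.

When $D$ and $\Omega$ are ground and function-free, Plotkin's construction gives the following expansion, which we call the *product*. Its terms are tuples $x=(x_S)_{S\subseteq[k]}$ of constants. A tuple with all entries equal to $c$ is the constant $c$, and the other tuples are distinct variables. A literal over tuples belongs to the product if and only if, for every $S$, its projection to coordinate $S$ belongs to $D_S$. The product contains $D$.

*Example 1.* Let $D=(q(a)\leftarrow q(c),next(a,b),next(b,c))$ and $\Omega=\{q(b)\}$. The product consists of $D$, one redundant literal, and the indirect second root $q(x)\leftarrow q(y),next(x,y)$ of $D$.

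### 2.2 Stepwise Computations

**Definition 2.** A *tree clause* is a clause of unary and binary literals whose arguments are all variables, and which has the following property. If each binary literal is read as an arc from its first to its second argument, these arcs form a tree on the variables, directed away from a root and without parallel arcs.

Tree clauses are acyclic and have treewidth at most one.

**Definition 3.** A clause $F$ is a *merge* of the clauses $F_1,\dots,F_j$ if every tree clause that θ-subsumes all of $F_1,\dots,F_j$ also θ-subsumes $F$.

*Example 2.* Each of the following is a merge of $F_1,\dots,F_j$.

1. An LGGθ of these clauses, reduced or not.
2. Any clause that is θ-subsumed by such an LGGθ, for instance one made smaller by identifying variables.
3. A bounded LGG with respect to a class $X$ that contains the tree clauses. This is a common generalization that is θ-subsumed by every common generalization belonging to $X$ [10, 9].

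Thus a merge may be more general than the LGGθ, more specific, or incomparable with it. It may also contain new symbols.

**Definition 4.** An *$r$-ary computation* from $\{D\pm\Omega\}$ is a sequence of clauses $F_1,\dots,F_\ell$ in which each clause either belongs to $\{D\pm\Omega\}$ or is a merge of between 1 and $r$ earlier clauses. It is *pairwise* if $r=2$, and *sound* if $F_\ell\Rightarrow D$. Its *width* is $\max_i|F_i|$.

The set $\{D\pm\Omega\}$ implies $D$. Hence a computation is sound whenever its last clause θ-subsumes all the or-introduced clauses. In particular, the procedure recommended in [6] is a sound pairwise computation. An LGGθ followed by a reduction counts as one merge, so only the reduced clause contributes to the width.

### 2.3 Clauses as Automata

We use unary predicates $init$ and $fin$, and binary predicates $e_0,e_1,pos,neg,next,p$. An atom $A$ whose predicate is not $p$ is called a *fact* of a clause $F$ if $\neg A\in F$.

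**Definition 5.** Let $F$ be a clause and $x$ a term.

- $x$ has a *positive witness* if $F$ has a fact $pos(x,y)$ and a literal $p(y,y')$.
- $x$ has a *negative witness* if $F$ has a fact $neg(x,y)$ and a literal $\neg p(y,y')$.
- $x$ is *open* if it has witnesses of both kinds.

The nondeterministic automaton $\mathcal A(F)$ over $\{0,1\}$ has the open terms as its states. It has an $a$-transition from $x$ to $y$ if $e_a(x,y)$ is a fact. A state $x$ is initial if $init(x)$ is a fact, and final if $fin(x)$ is a fact. The language of $\mathcal A(F)$ is denoted $L(F)$.

The automaton $\mathcal A(F)$ has at most $|F|$ states. If $F\preceq F'$, the substitution maps accepting runs to accepting runs, so $L(F)\subseteq L(F')$.

**Definition 6.** A *word tree* $\tau$ is a finite rooted tree in which each arc is labelled 0 or 1 and some nodes are marked. A node *spells* the word on the path from the root to it. A *run* of $\tau$ in an automaton maps nodes to states, so that the root goes to an initial state, marked nodes go to final states, and $a$-labelled arcs go to $a$-transitions.

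The clause $Q(\tau)$ has a variable $x_v$ for every node $v$. Its facts include $init(x_v)$ for the root, $fin(x_v)$ for every marked node, and $e_a(x_v,x_{v'})$ for every $a$-labelled arc from $v$ to $v'$. Its remaining literals are, for every node $v$,
$$\neg pos(x_v,y_v),\quad p(y_v,y'_v),\quad \neg neg(x_v,z_v),\quad \neg p(z_v,z'_v),$$
with four new variables.

Then $Q(\tau)$ is a tree clause, and $Q(\tau)\preceq F$ if and only if $\tau$ has a run in $\mathcal A(F)$. Consequently, *a word tree that has a run in the automaton of every argument of a merge has a run in the automaton of the merge.* This is the only property of merges that the lower bound uses.

## 3 A Lower Bound for Stepwise Expansion

We begin with the idea, and then construct the clauses. After that we prove that their expansions are small and that their intermediate clauses are large.

Throughout, $k=2n$ with $n\ge1$. The set of $n$-element subsets of $[k]$ is denoted $\mathcal J$, and $m=|\mathcal J|=\binom{2n}{n}$.

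### 3.1 The Main Idea

For each $J\in\mathcal J$, the or-introduced clause $D_J$ will accept a language $L_J$. For a reason of parity these languages have no word in common, and this makes the expansion collapse. For each $J$, however, there are words that belong to all the languages except $L_J$. These are the near misses for $J$.

An input clause accepts the near misses for all $J$ but at most one. A sound result accepts none of them. We shall see that a small clause which accepts, in a robust sense, the near misses for many $J$ must accept them for almost all $J$. A computation with small clauses therefore cannot get from the inputs to a sound result.

The languages are defined through the dihedral group $\Delta$ of order eight. We represent it as $\mathbb F_2^3$ with the multiplication
$$(a,b,c)(a',b',c')=(a+a',\;b+b',\;c+c'+ab').$$
The commutator of these two elements is $(0,0,ab'+a'b)$.

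**Definition 7.** A *block* is a binary word of length $k$, identified with the subset of $[k]$ of which it is the characteristic vector. For a block $N$ and $J\in\mathcal J$ let
$$g_J(N)=\begin{cases}(1,0,0)&\text{if } N\subset J \text{ and } |N|=n-1,\\ (0,1,0)&\text{if } N\supset J \text{ and } |N|=n+1,\\ (0,0,1)&\text{if } N=J,\\ (0,0,0)&\text{otherwise.}\end{cases}$$
A *block word* is a concatenation $z=N_1\cdots N_h$ of blocks. We put $g_J(z)=g_J(N_1)\cdots g_J(N_h)$ and $g(z)=(g_J(z))_{J\in\mathcal J}$. The word $z$ is *odd* if an odd number of its blocks have size $n$. The language $L_J$ consists of the odd block words $z$ with $g_J(z)=(0,0,0)$.

The values $g(z)$ form a subgroup $G$ of $\Delta^{\mathcal J}$. We write $\gamma_J$ for $g(J)$. This element is $(0,0,1)$ in coordinate $J$ and the identity elsewhere. It is central and has order two.

*Example 3.* Let $n=1$, $I=\emptyset$ and $K=\{1,2\}$. The one-block word $\{1\}$ belongs to $L_{\{2\}}$ but not to $L_{\{1\}}$. We have $g(IKIK)=\gamma_{\{1\}}\gamma_{\{2\}}$. Hence the word $IKIK\{1\}$ belongs to $L_{\{1\}}$ but not to $L_{\{2\}}$.

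**Lemma 8 (Near misses).** *No word belongs to all the languages $L_J$. If $z$ is a block word with $g(z)=\gamma_J$, then $z\in L_{J'}$ for every $J'\ne J$.*

*Proof.* Let $z=N_1\cdots N_h$. Modulo 2, the third entry of $g_J(z)$ is
$$\#\{i\mid N_i=J\}+\#\{(i,j)\mid i<j,\ N_i\subset J\subset N_j,\ |N_i|=n-1,\ |N_j|=n+1\}.$$
Between a set of size $n-1$ and a set of size $n+1$ there are either two members of $\mathcal J$ or none. Thus the sum of the third entries over all $J$ is 1 if and only if $z$ is odd. Both statements follow. ∎

### 3.2 Construction of the Clauses

One clause must produce all the languages $L_J$, depending on the signs given to $k$ atoms. We use automata that guess a set of positions in each block, and let the signs confirm the guesses.

**Definition 9.** The deterministic partial automata $M^+$ and $M^-$ read pairs $(a,b)$, where $a$ is an *input bit* and $b$ is a *guess bit*. Each group of $k$ pairs gives an input block $N$ and a guessed block $J$. Each automaton has an initial state that is not final and is never re-entered. Every other state records the position $i\in[k]$ of the last pair within its block, and the guess bit $b$ of that pair.

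1. For the current block, $M^+$ also records $|N\cap[i]|$, $|J\cap[i]|$ and $\min(2,|(N\triangle J)\cap[i]|)$. It can complete a block only if $|J|=n$. The three numbers then determine $g_J(N)$. It further records the product of the elements $g_J(N)$ over the completed blocks, and whether the completed input blocks form an odd word. A state is final if $i=k$, the product is the identity, and the word is odd.
2. For the current block, $M^-$ also records $|J\cap[i]|$. It can complete a block only if $|J|=n+1$. A state is final if $i=k$.

Together the two automata have $O(k^3)$ states, which we regard as distinct constants. Let $U=\{u_1,\dots,u_k\}$ be further constants. For a state $q$ that records position $i$ and guess bit 1, put $U(q)=\{u_i\}$. For every other state put $U(q)=U$.

**Definition 10.** Take new constants $c_0,\dots,c_3$, $t,t',f,f'$, $o_1,\dots,o_4$ and $w_0,\dots,w_{k+1}$. Let
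$$\Omega=\{p(u_i,w_i)\mid i\in[k]\}.$$
The clause $D$ consists of the literals $p(t,o_1)$ and $\neg p(f,o_2)$, together with the following facts.

1. For $M^+$ and $M^-$: $init(q)$ for the initial state, $fin(q)$ for each final state, and $e_a(q,q')$ for each transition from $q$ to $q'$ on a pair $(a,b)$.
2. For each state $q$ of $M^+$: $neg(q,f)$, and $pos(q,u)$ for all $u\in U(q)$.
3. For each state $q$ of $M^-$: $pos(q,t)$, and $neg(q,u)$ for all $u\in U(q)$.
4. For $c,c'\in\{c_0,c_1,c_2,c_3\}$:
   - $pos(c,t')$ and $neg(c,f')$;
   - $pos(c,t)$ unless $c=c_2$, and $neg(c,f)$ unless $c=c_3$;
   - $init(c)$ unless $c=c_0$, and $fin(c)$ unless $c=c_1$;
   - $e_0(c,c')$ and $e_1(c,c')$ unless $(c,c')=(c_1,c_0)$.

The variant $D'$ is
$$D'=D\cup\{p(o_3,w_0),\ \neg p(o_4,w_{k+1})\}\cup\{\neg next(w_i,w_{i+1})\mid 0\le i\le k\}.$$

Both clauses are ground, function-free and non-tautological, and have $O(k^4)$ literals. The clause $D$ is definite. From now on $D^*$ stands for either of them.

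**Lemma 11 (Languages of the or-introduced clauses).**

1. *$L(D^*_J)=L_J$ for every $J\in\mathcal J$.*
2. *For every $S\subseteq[k]$ there is a $J\in\mathcal J$ such that every word tree whose marked nodes spell words of $L_J$ has a run in $\mathcal A(D^*_S)$.*

*Proof.* In $D^*_S$, a state $q$ of $M^+$ is open if and only if $U(q)$ contains some $u_i$ with $i\in S$. A state $q$ of $M^-$ is open if and only if $U(q)$ contains some $u_i$ with $i\notin S$. Of $c_0,\dots,c_3$, only $c_0$ and $c_1$ are open. Of these two, only $c_1$ is initial and only $c_0$ is final, and there is no transition from $c_1$ to $c_0$. So they accept no word.

(1) Let $S=J$. A run of $M^-$ through open states can guess only the $n$ positions outside $J$, so it never completes a block. A run of $M^+$ through open states can guess only positions in $J$, so it guesses exactly $J$ in every completed block. Conversely, the run that always guesses $J$ visits only open states. Thus the accepted language is $L_J$.

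(2) If $|S|\ge n$, choose $J\in\mathcal J$ with $J\subseteq S$, and let $M^+$ guess $J$ in every block. If $|S|<n$, choose any $J\in\mathcal J$, and let $M^-$ guess a fixed set of $n+1$ positions outside $S$ in every block. In both cases every input word leads to a unique open state, and this state is final when the word is in $L_J$. Map each node of the tree to the state reached by the word that it spells. ∎

**Lemma 12 (Sound results accept nothing).** *If $F$ is a clause and $F\Rightarrow D^*$, then $L(F)=\emptyset$.*

*Proof.* Fix $J\in\mathcal J$. Define an interpretation whose domain consists of the constants of Definitions 9 and 10, each denoting itself. The predicates other than $p$ hold exactly on the facts of $D^*$. The atom $p(x,y)$ is false if
$$x\in\{t,f',o_3\}\cup\{u_i\mid i\in J\},$$
and true otherwise. Any further symbols of $F$ are interpreted arbitrarily. This interpretation falsifies $D^*$. Hence it falsifies all literals of $F$ under some assignment to the variables.

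Consider the map that sends each term of $F$ to its value. It sends the facts used in Definition 5 to facts of $D^*$. Let $x$ be the value of an open term. Then $D^*$ has a fact $pos(x,y)$ such that some $p(y,y')$ is false. Since $y\in U\cup\{t,t'\}$, we get $y=t$ or $y=u_i$ with $i\in J$. In the same way, $D^*$ has a fact $neg(x,y)$ with $y=f$ or $y=u_i$, $i\notin J$. So $x$ is open in $D^*_J$.

The map therefore preserves accepting runs, and $L(F)\subseteq L_J$ by Lemma 11. This holds for every $J$, so $L(F)=\emptyset$ by Lemma 8. ∎

### 3.3 The Expansions are Small

For $j\ge1$ let
$$C_j=\big(p(x',x_0)\leftarrow next(x_0,x_1),\dots,next(x_{j-1},x_j),\,p(y',x_j)\big).$$
This clause is obtained from $C_1$ by $j-1$ resolutions with $C_1$.

**Theorem 13 (Size of the expansions).**

1. *The expansion of $D$ by $\Omega$ is θ-equivalent to $D$.*
2. *The expansion of $D'$ by $\Omega$ is θ-equivalent to a clause with $O(k^4)$ literals.*
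3. *The clause $C_1$ is an indirect $(k+1)$th root of $D'$. It θ-subsumes the expansion of $D'$ by $\Omega$, but no expansion of $D'$ by fewer than $k$ atoms.*

*Proof.* Let $E$ be the product of $\{D^*\pm\Omega\}$. Since $E\preceq D^*_J$ for all $J\in\mathcal J$, Lemmas 8 and 11 give $L(E)=\emptyset$.

In each $D^*_S$, a $p$-literal is determined by either one of its arguments, and $o_1,\dots,o_4$ occur only in $p$-literals. Hence a tuple with an entry among $o_1,\dots,o_4$ occurs in at most one literal of $E$.

A *chain tuple* is a tuple with all entries among $w_0,\dots,w_{k+1}$. Let $E_2$ consist of the literals of $E$ that contain a chain tuple, and let $E_1=E\setminus E_2$. A positive $p$-literal of $E_2$ projects to $p(o_3,w_0)$ at coordinate $\emptyset$. A negative one projects to $\neg p(o_4,w_{k+1})$ at coordinate $[k]$. It follows that $E_1$ and $E_2$ share no terms, and that $E_2$ is empty when $D^*=D$.

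*The part $E_1$.* We define a map $h$ from the terms of $E_1$ to constants. A *state tuple* is a tuple whose entries are states of $M^+$, states of $M^-$, or among $c_0,\dots,c_3$. It is *pure* if its entries are all states of $M^+$ or all states of $M^-$.

- If $x$ is a pure state tuple, or has all its entries in $U$, then $h(x)=x_\emptyset$.
- Let $x$ be any other tuple with entries in $U\cup\{t,t'\}$. Then $h(x)=t$ if $x$ is the first argument of a positive $p$-literal of $E$, and $h(x)=t'$ otherwise.
- Let $x$ be any other tuple with entries in $U\cup\{f,f'\}$. Then $h(x)=f$ if $x$ is the first argument of a negative $p$-literal of $E$, and $h(x)=f'$ otherwise.
- Let $x$ be an impure state tuple. Then $h(x)=c_2$ if $x$ has no positive witness in $E$, and $h(x)=c_3$ if it has a positive but no negative witness. If $x$ is open, then $h(x)=c_1$ if it is reachable from an initial state of $\mathcal A(E)$, and $h(x)=c_0$ otherwise.
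- Every remaining term has an entry among $o_1,\dots,o_4$ and occurs in a single $p$-literal. It is sent to the corresponding argument of $p(t,o_1)$ or $\neg p(f,o_2)$, according to the sign of that literal.

The map $h$ fixes all constants of $E_1$. For $c_0$ this holds because $c_0$ is a final state and $L(E)=\emptyset$. For the other constants it is immediate. So $h$ is a substitution. We check that it sends $E_1$ into $D$.

The second argument of a positive $p$-literal of $E_1$ is not a chain tuple, so it has an entry $o_1$. The first argument then has an entry $t$, and the literal is sent to $p(t,o_1)$. Likewise, the negative $p$-literals are sent to $\neg p(f,o_2)$.

The first argument of every fact of $E_1$ is a state tuple $x$. If $x$ is pure, then $h$ acts on the whole fact as the projection to coordinate $\emptyset$, and the image is a fact of $D$. If $x$ is impure, there are the following cases.

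- For a fact $pos(x,y)$, some entry of $x$ is not a state of $M^+$, so some entry of $y$ is outside $U$. Thus $h(y)\in\{t,t'\}$. If $h(y)=t$, then $x$ has a positive witness, so $h(x)\ne c_2$.
- For a fact $neg(x,y)$, some entry of $x$ is not a state of $M^-$, so $h(y)\in\{f,f'\}$. If $h(y)=f$, then $x$ has a negative witness, so $h(x)\ne c_3$.
- For a fact $init(x)$ we have $h(x)\ne c_0$, because an initial state is reachable.
- For a fact $fin(x)$ we have $h(x)\ne c_1$, because $L(E)=\emptyset$.
- For a fact $e_a(x,y)$, the tuple $y$ is also impure. We have $(h(x),h(y))\ne(c_1,c_0)$, because an open successor of a reachable state is reachable.

In each case the image is among the facts in item 4 of Definition 10. Hence $E_1\preceq D$. Since the product contains $D$, this proves (1).

*The part $E_2$.* The $next$-facts arrange the chain tuples into disjoint directed paths, each with at most $k+1$ arcs. A chain tuple in a positive $p$-literal has an entry $w_0$, so it is the first vertex of its path. A chain tuple in a negative $p$-literal has an entry $w_{k+1}$, so it is the last. No tuple is of both kinds. Thus $E_2$ splits into pieces without common terms, each consisting of a path and at most two $p$-literals.

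One piece is $D'\setminus D$. The others contain only variables. A piece without a negative $p$-literal is sent into $D'$ by the projection to coordinate $\emptyset$. A piece without a positive $p$-literal is sent into $D'$ by the projection to coordinate $[k]$. Every remaining piece is a variant of some $C_j$ with $1\le j\le k+1$, and one copy for each such $j$ is enough. So $E$ is θ-equivalent to a subset of itself with at most $|D'|+(k+1)(k+3)$ literals. This proves (2).

*The root.* We have $C_{k+1}\preceq D'$. In each $D'_S$, the $p$-literals on $w_0,\dots,w_{k+1}$ start with a positive sign and end with a negative one. Some positive one is therefore followed directly by a negative one, and $C_1\preceq D'_S$. Hence $C_1$ θ-subsumes the expansion.

Now let $\Omega'$ have fewer than $k$ atoms. Some $w_i$ with $i\in[k]$ is not the second argument of any $p$-atom of $\Omega'$. Give a negative sign to those $p$-atoms of $\Omega'$ whose second argument is some $w_j$ with $j>i$, and a positive sign to all other atoms. In the resulting clause, the positive $p$-literals on the chain lie before $w_i$, the negative ones lie after $w_i$, and there are no new $next$-facts. So $C_1$ θ-subsumes neither this clause nor the expansion by $\Omega'$. ∎

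### 3.4 The Intermediate Clauses are Large

We first show that a subgroup of $G$ of small index can distinguish only a few of the elements $\gamma_J$ from the rest.

**Lemma 14 (Subgroups of small index).** *Let $H$ be a subgroup of $G$ of index at most $W$. Then there is a set $T_H\subseteq\mathcal J$ with*
$$|\mathcal J\setminus T_H|\le n(n+1)^2\log W$$
*such that $\gamma_J\gamma_{J'}\in H$ for all $J,J'\in T_H$.*

*Proof.* Let $Z$ be the subgroup generated by the elements $\gamma_J$. Both $Z$ and $G/Z$ are vector spaces over $\mathbb F_2$. Colour each $J\in\mathcal J$ by the coset of $H\cap Z$ that contains $\gamma_J$, and let $T_H$ be a largest colour class. Only the bound on its size needs proof.

Join $J$ and $J'$ by an edge if $|J\cap J'|=n-1$. This is the Johnson graph, and it has $mn^2/2$ edges. Let $X$ be the number of edges whose ends have different colours.

We first bound $X$. Choose uniformly a linear map $\chi:Z\to\mathbb F_2$ that vanishes on $H\cap Z$. For each of the $X$ edges $\{J,J'\}$ we have $\chi(\gamma_J\gamma_{J'})=1$ with probability $1/2$. Fix a $\chi$ for which this happens on at least $X/2$ edges.

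By the commutator formula, $\omega(x,y)=\chi([x,y])$ defines a bilinear form on $G/Z$. Commutators of elements of $H$ lie in $H\cap Z$. So $\omega$ vanishes on all pairs from the subspace $HZ/Z$, whose codimension is at most $\log W$. Hence $\omega$ has rank at most $2\log W$.

Consider the matrix with entries $\omega(g(I),g(K))$, where $I$ ranges over the blocks of size $n-1$ and $K$ over the blocks of size $n+1$. Its rank $\rho$ is at most $2\log W$. If $I\not\subset K$, then $g(I)$ and $g(K)$ commute. If $I\subset K$, their commutator is $\gamma_J\gamma_{J'}$, where $J$ and $J'$ are the two sets between $I$ and $K$. Every edge arises from exactly one such pair. So the matrix has at least $X/2$ nonzero entries, and at most $\kappa=\binom{n+1}{2}$ in any row or column.

Choose $\rho$ columns that span the column space. Every nonzero row has a nonzero entry in one of them. Thus there are at most $\rho\kappa$ nonzero rows, and at most $\rho\kappa^2$ nonzero entries. We conclude that
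$$X\le 4\kappa^2\log W=n^2(n+1)^2\log W.$$

We finish with the usual random-path argument for symmetric graphs. Choose $J$ and $J'$ independently and uniformly, and then a shortest path between them uniformly. Its length is $|J\setminus J'|$, which has mean $n/2$. The distribution of the path is invariant under permutations of $[k]$, and these act transitively on the edges. So each edge lies on the path with probability $1/(mn)$.

It follows that $J$ and $J'$ have different colours with probability at most $X/(mn)$. They have the same colour with probability at most $|T_H|/m$. Therefore
$$m-|T_H|\le X/n\le n(n+1)^2\log W.\qquad∎$$

The automata of an arbitrary computation are nondeterministic, and $G$ need not act on their states. We nevertheless obtain subgroups of $G$ from them by restricting attention to suitable words.

Fix a computation $F_1,\dots,F_\ell$ of width $W$. For a word $z$, let $R_i(z)$ be the set of pairs $(x,y)$ of states of $\mathcal A(F_i)$ that are joined by a path labelled $z$. The tuples
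$$\big(g(z),R_1(z),\dots,R_\ell(z)\big),\qquad z\text{ a nonempty block word},$$
form a finite semigroup, in which relations are multiplied by composition. Its first projection is onto $G$. Let $\Gamma$ be a minimal subsemigroup whose first projection is still onto $G$.

It is a standard fact that $\Gamma$ is a group (see [14]). Indeed, for $\alpha\in\Gamma$ both $\alpha\Gamma$ and $\Gamma\alpha$ are subsemigroups that project onto $G$, so both equal $\Gamma$.

Let $\iota$ be the identity of $\Gamma$. For each $\alpha\in\Gamma$ choose a nonempty block word $z_\alpha$ that represents it, and write $g(\alpha)$ and $R_i(\alpha)$ for its components. The relation $R_i(\iota)$ is idempotent, but it need not be the identity relation.

**Definition 15.** For $T\subseteq\mathcal J$, the word tree $\tau_T$ has nodes $v_0,\dots,v_{W+1}$, where $v_0$ is the root and each $v_j$ is joined to $v_{j+1}$ by a path labelled $z_\iota$. For every $j\ge1$, and every $\alpha\in\Gamma$ with $g(\alpha)\in\{\gamma_J\mid J\in T\}$, a separate path labelled $z_\alpha$ leads from $v_j$ to a marked leaf. We say that $F_i$ *covers* $T$ if $\tau_T$ has a run in $\mathcal A(F_i)$.

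A clause that covers $T$ covers every subset of $T$. Every marked node of $\tau_T$ spells a block word $z$ with $g(z)=\gamma_J$ for some $J\in T$. If $T$ is nonempty, then $\tau_T$ has a marked node.

**Lemma 16 (Closure of covered sets).** *If $F_i$ covers $T$, then $G$ has a subgroup $H$ of index at most $W$ such that $F_i$ also covers*
$$T'=\{J'\in\mathcal J\mid \gamma_{J'}\gamma_J\in H\text{ for some }J\in T\}.$$

*Proof.* Write $R$ for $R_i$. Take a run of $\tau_T$, and let $x_0$ be the state of the root. There are at most $W$ states, so two of $v_1,\dots,v_{W+1}$ have the same state $x$. Since $R(\iota)$ is idempotent, it contains both $(x_0,x)$ and $(x,x)$. Moreover, $R(\alpha)$ relates $x$ to a final state whenever $g(\alpha)=\gamma_J$ with $J\in T$.

The set
$$\Gamma_x=\{\alpha\in\Gamma\mid (x,x)\in R(\alpha)\}$$
contains $\iota$ and is closed under products. It is therefore a subgroup of the finite group $\Gamma$.

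For every $\alpha\in\Gamma$ we have $R(\iota)=R(\alpha)R(\alpha^{-1})$. So there is a state $y_\alpha$ with $(x,y_\alpha)\in R(\alpha)$ and $(y_\alpha,x)\in R(\alpha^{-1})$. If $y_\alpha=y_\beta$, then $\alpha\beta^{-1}\in\Gamma_x$. Hence $\Gamma_x$ has at most $W$ cosets, and $H=g(\Gamma_x)$ has index at most $W$ in $G$.

Now let $g(\alpha)=\gamma_{J'}$ with $J'\in T'$. Choose $J\in T$ and $\beta\in\Gamma_x$ with $g(\beta)=\gamma_{J'}\gamma_J$. Then $g(\beta^{-1}\alpha)=\gamma_J$, so $R(\beta^{-1}\alpha)$ relates $x$ to a final state. Since $(x,x)\in R(\beta)$, so does $R(\alpha)$. Thus the map that sends $v_0$ to $x_0$, and all of $v_1,\dots,v_{W+1}$ to $x$, extends to a run of $\tau_{T'}$. ∎

**Theorem 17 (Width of sound computations).** *Let $k\ge2$ be even and $r\ge2$. Let $\Omega$ and $D^*\in\{D,D'\}$ be as in Definition 10. Then every sound $r$-ary computation from $\{D^*\pm\Omega\}$ has width at least*
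$$2^{\,2^k/(rk^4)}.$$

*Proof.* Let $F_1,\dots,F_\ell$ be such a computation, of width $W$, and put $d=n(n+1)^2\log W$. Since $F_1$ is an or-introduced clause, $W\ge2$ and so $d\ge1$.

Suppose that $(r+1)d<m$. We prove by induction on $i$ that $F_i$ covers a set that omits at most $d$ members of $\mathcal J$.

*Case 1: $F_i=D^*_S$.* Take $J$ as in Lemma 11(2), and let $T=\mathcal J\setminus\{J\}$. By Lemma 8, every marked node of $\tau_T$ spells a word of $L_J$. So $F_i$ covers $T$, which omits one member.

*Case 2: $F_i$ is a merge of at most $r$ earlier clauses.* Let $T$ be the intersection of the sets that the induction hypothesis gives for these clauses. It omits at most $rd$ members. Each of the clauses covers $T$, so the tree clause $Q(\tau_T)$ θ-subsumes each of them. By Definition 3 it θ-subsumes $F_i$, and so $F_i$ covers $T$.

Take $H$ and $T'$ from Lemma 16, and $T_H$ from Lemma 14. The set $T_H$ omits at most $d$ members. Since $rd+d<m$, there is some $J\in T\cap T_H$. For every $J'\in T_H$ we have $\gamma_{J'}\gamma_J\in H$, so $T_H\subseteq T'$. Hence $F_i$ covers $T_H$. This completes the induction.

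Since $d<m$, the last clause $F_\ell$ covers a nonempty set, and so $L(F_\ell)\ne\emptyset$. This contradicts Lemma 12. Therefore
$$\log W\ \ge\ \frac{m}{(r+1)\,n(n+1)^2}.$$
Finally, $m\ge 2^k/\sqrt{2k}$, $n(n+1)^2\le k^3/2$ and $r+1\le 3r/2$. As $\tfrac34\sqrt{2k}\le k$ for $k\ge2$, we obtain $\log W\ge 2^k/(rk^4)$. ∎

**Corollary 18 (Trade-off between arity and width).** *For even $k$ and $2\le r\le2^k$, let $W(k,r)$ be the least width of a sound $r$-ary computation from $\{D^*\pm\Omega\}$. Then*
$$\frac{2^k}{r}\cdot\frac1{k^4}\ \le\ \log W(k,r)\ \le\ \frac{2^k}{r}\cdot O(\log k).$$
*The upper bound is achieved with exact LGGθs.*

*Proof.* The lower bound is Theorem 17. For the upper bound, split the or-introduced clauses into $r$ nonempty groups of at most $\lceil2^k/r\rceil$ clauses each. Compute an LGGθ of each group by pairwise products. All clauses so obtained have at most $(|D^*|+k)^{\lceil 2^k/r\rceil}$ literals. Then merge the $r$ results, in one step, into the expansion with $O(k^4)$ literals given by Theorem 13. ∎

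In particular, to keep all clauses polynomial in $k$, a sound computation must at some point merge $2^k/k^{O(1)}$ clauses at once.

## 4 Concluding Remarks

We have shown that reducing after each pairwise LGGθ does not control the size of the clauses in an expansion by or-introduction, even when the reduced expansion is the original clause. Changing the order, making repeated passes, or using an approximation that keeps the tree-shaped common generalizations does not help. Read as a statement about LGGθs alone, the result gives $2^k$ clauses of size polynomial in $k$, with an equally small reduced LGGθ, whose pairwise computation needs clauses almost exponential in the number of inputs.

Willard [15] and ten Cate and Dalmau [3] proved that it is NEXPTIME-complete to decide whether a direct product maps homomorphically to a given structure. Exponential lower bounds on the size of fitting queries are given in [4]. These results concern running time and the size of the answer. In Theorem 17 the answer is small and the time is unlimited.

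De Colnet and Mengel [5] proved that bottom-up compilation of a propositional formula may need exponential intermediate circuits although the final circuit has constant size. Their steps are exact. The proof system of Atserias, Kolaitis and Vardi [1], based on decision diagrams, also allows weakening steps, and Krajíček [8] proved an exponential lower bound on the total size of its refutations. That system simulates resolution, so each of its lines can be kept small if the number of lines is unrestricted. For merges of clauses, Theorem 17 rules out such an exchange of size for time.

Several ingredients of our proof are borrowed. Following a subadditive measure along a derivation is the method behind the resolution width bounds of Ben-Sasson and Wigderson [2]. A parity contradiction spread over a well-connected graph is the idea of Tseitin formulas, which are used in [2, 5]. The coset count in Lemma 16 is an elementary form of the known description of groups of binary relations by permutations [11].

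The branching of the word trees is essential. Suppose that a pairwise step only had to satisfy $L(F_1)\cap L(F_2)\subseteq L(F)$. Then width $2^{O(k)}$ would be enough for our clauses. One could first derive a clause whose automaton is the disjoint union of automata for the complements of the languages $L_J$, since this clause accepts every word. One could then use each $D^*_J$ to delete the corresponding automaton, and finish with $D^*$.

The lower bound has two limits. It concerns the full set of sign assignments of [6], and not the smaller or-introduced sets allowed in [7]. It also uses tree clauses that are larger than the clauses of the computation, so it does not apply to approximations that keep only the generalizations up to a given size. Thus an approximation that is to avoid the bound must give up some common generalizations that are trees. It remains open whether the polynomial gap in Corollary 18 can be closed.
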